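# Non-linear common bits outperforming the linear optimum for almost every matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Valiant's common bits model, an operator $x\mapsto Mx$ is computed by broadcasting $w$ arbitrary functions of $x$. Each output is then an arbitrary function of the broadcast and of $d$ input coordinates. Index coding is the case where $M$ is the identity and these coordinates are prescribed. Linear broadcasts are governed by the rigidity of $M$, and for almost every $n\times n$ matrix they require $w+d=\Omega(n)$. The linearization conjecture of Jukna and Schnitger asserts that non-linear broadcasts cannot do substantially better.

We disprove this conjecture. Over any fixed finite field, *every* $n\times n$ matrix can be computed with $w,d\le n^{1-c}$, for a very small constant $c>0$ and all large $n$. The coordinates read by each output do not depend on the matrix. Consequently, every linear operator on $GF(2)^n$ has a depth-2 circuit with arbitrary gates and $O(n^{2-c})$ wires, and three-party pointer jumping can be solved with $O(n^{1-c})$ bits. For static data structures with free computation the gap is larger. For every $\varepsilon>0$ there is a $C$ such that any $h\ge n^C$ linear queries can be answered with space $h/n$ and $n^\varepsilon$ probes, whereas linear data structures with space $h/2$ typically need $\Omega(n/\log h)$ probes. The proofs reduce an arbitrary linear operator to index coding on Frankl–Wilson graphs, where the non-linear codes of Lubetzky and Stav apply.

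## 1 Introduction

A recurring question in coding theory and in complexity theory is whether a linear task can benefit from non-linear processing. Linear solutions have short descriptions, so counting shows that most linear operators are hard for them. Counting says nothing about solutions that may use arbitrary functions, and it has long been conjectured that these are not much more powerful.

We study the question in the following model, which originates in work of Valiant [23]. Throughout, $\mathbb F$ is a fixed finite field.

**Definition 1 (common bits circuit).** *Let $M\in\mathbb F^{n\times n}$. A* circuit of width $w$ and degree $d$ *for $M$ consists of a map $E:\mathbb F^n\to\mathbb F^w$, sets $S_1,\dots,S_n\subset[n]$ of size at most $d$, and functions $D_1,\dots,D_n$ such that*
$$D_i\big(E(x),x|_{S_i}\big)=(Mx)_i\qquad\text{for all } x \text{ and } i.$$
*The circuit is* linear *if $E$ is $\mathbb F$-linear.*

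One may think of $E(x)$ as a broadcast, and of the $i$-th output as a receiver with side information $x|_{S_i}$. In our second model the receivers pay for every symbol they read.

**Definition 2 (data structure).** *Let $M\in\mathbb F^{h\times n}$. A* data structure with space $s$ and query time $d$ *for $M$ is a map $E:\mathbb F^n\to\mathbb F^s$ such that each $(Mx)_i$ is a function of a fixed set of at most $d$ coordinates of $E(x)$. It is* linear *if $E$ is $\mathbb F$-linear.*

Neither model restricts the cost of encoding or decoding.

If $M$ is the identity over $GF(2)$ and the sets $S_i$ are prescribed, then Definition 1 is the index coding problem of Birk and Kol [6]. Bar-Yossef, Birk, Jayram and Kol [5] conjectured that linear index codes are optimal. Lubetzky and Stav [19] refuted this by coding in a different characteristic. The following is a small instance of their idea.

**Example:** Index $n=\binom r3$ bits by the triples $X\subset[r]$, and let receiver $X$ know $x_{X'}$ whenever $|X\cap X'|$ is even. Broadcast the integers $y_0=\sum_{X'}x_{X'}$ and $y_i=\sum_{X'\ni i}x_{X'}$ for $i\in[r]$. Then
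$$\sum_{i\in X}y_i-y_0=\sum_{X'}\big(|X\cap X'|-1\big)x_{X'}=2x_X+(\text{terms known to } X).$$
Thus $O(r\log r)$ bits suffice. With the same side information, a $GF(2)$-linear code needs $n/r=\Omega(r^2)$ bits, by [19, Claim 2.5].

Such examples do not make any *operator* cheaper to compute. Once the sets $S_i$ may be changed, the identity has a linear circuit of width $0$ and degree $1$. The *linearization conjecture* of Jukna and Schnitger [14] allows this change. It asserts that any circuit for a linear operator over $GF(2)$ can be replaced by a linear one, without a substantial increase in width or degree.

Jukna and Schnitger proved results in this direction when either the middle gates or the output gates are linear [14, 15]. The corresponding questions for wire complexity and for data structures are discussed by Drucker [9] and by Dvir, Golovnev and Weinstein [10]. Ko [17] proved a lower bound of $\Omega(\min\{\log(h/s),\,n/\log s\})$ on the query time of a random operator, as a step towards the folklore conjecture that non-linear preprocessing does not substantially help for most operators. On the algorithmic side, the data structure of Kedlaya and Umans [16] for polynomial evaluation lifts its input to the integers and is non-linear. To our knowledge, it has not been proved to beat all linear data structures.

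### 1.1 Definitions, notations and background

A property holds for *almost every* matrix if the fraction of exceptions tends to $0$ as $n\to\infty$.

We regard the rows of $M$ as linear forms in $x$. A receiver *knows* a space of forms if it knows the value at $x$ of every form in that space. For $N\subset\Omega$, we write $\mathbb F^N$ for the space of vectors in $\mathbb F^\Omega$ supported on $N$.

If a linear form is determined by a collection of linear forms, then it vanishes on their common kernel, and hence lies in their span. Therefore $M$ has a linear circuit of width $w$ and degree $d$ if and only if
$$M=L+S,\qquad \operatorname{rank}L\le w,\qquad S \text{ has at most } d \text{ non-zero entries in each row}.\tag{1}$$
Matrices with no such decomposition are called *rigid*.

We will use Hoeffding's inequality in the following form. If $\xi_1,\dots,\xi_k$ are independent $\{0,1\}$-variables with means at most $\alpha$, then for $\delta>0$,
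$$\Pr\Big[\sum_i\xi_i\ge(\alpha+\delta)k\Big]\le e^{-2\delta^2k}.\tag{2}$$

### 1.2 New results

Our main theorem shows that the linearization conjecture fails by a polynomial factor, and that almost every matrix is a counterexample.

**Theorem 1.1.** *For every finite field $\mathbb F$ there is a constant $c>0$ such that, for all sufficiently large $n$:*

1. *For almost every $M\in\mathbb F^{n\times n}$, every linear circuit for $M$ of width at most $n/4$ has degree greater than $n/50$.*
2. *Every $M\in\mathbb F^{n\times n}$ has a circuit whose width and degree are both at most $n^{1-c}$.*

*Moreover, the sets $S_1,\dots,S_n$ in part 2 do not depend on $M$.*

Part 1 is the standard counting bound for rigidity [23], included for comparison. The constant $c$ given by our proof is extremely small. For data structures with sufficiently many queries, the ratio between the linear and non-linear query times can be nearly linear in $n$.

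**Theorem 1.2.** *For every finite field $\mathbb F$ and every $\varepsilon>0$ there is a constant $C$ such that, for all sufficiently large $n$ and all $h\ge n^C$:*

1. *For almost every $M\in\mathbb F^{h\times n}$, every linear data structure for $M$ with space at most $h/2$ has query time $\Omega(n/\log h)$.*
2. *Every $M\in\mathbb F^{h\times n}$ has a data structure with space at most $h/n$ and query time at most $n^\varepsilon$.*

*Moreover, the positions probed in part 2 do not depend on $M$.*

Again part 1 is a standard count. For $h=\lceil n^C\rceil$, the two query times are $\Omega(n/\log n)$ and $n^\varepsilon$.

We give two further consequences of Theorem 1.1. Almost every binary $n\times n$ matrix requires $\Omega(n^2/\log n)$ wires in a circuit of parity gates. Jukna and Schnitger [15] proved that some matrices need this many wires in depth 2 even if only one of the two layers is linear. They left open the case where both layers are arbitrary.

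**Corollary 1.3.** *There is a constant $c>0$ such that every linear operator on $GF(2)^n$ has a depth-2 circuit with arbitrary Boolean gates of unbounded fan-in and $O(n^{2-c})$ wires.*

In *three-party pointer jumping*, the inputs are $i\in[n]$, $f:[n]\to[n]$ and $x\in\{0,1\}^n$. The players see $(f,x)$, $(i,x)$ and $(i,f)$ respectively. They speak once, in this order, and the last one announces $x_{f(i)}$. Wigderson proved a lower bound of $\Omega(\sqrt n)$ bits (see [4]). The best earlier upper bound we know of is $O(n\log\log n/\log n)$. It is due to Pudlák, Rödl and Sgall [21] for permutations, and to Brody and Sanchez [8], following [7], in general.

**Corollary 1.4.** *There is a constant $c>0$ such that three-party pointer jumping has a deterministic protocol of cost $O(n^{1-c})$.*

### 1.3 Techniques

Suppose first that $x$ is a matrix with $m$ rows, and that each receiver knows $v^{T}x$ for all $v$ in its own $l$-dimensional subspace of $\mathbb F^m$. Whatever form the receiver wants, it can split that form into $m$ pieces $v_j^{T}xz_j$, where $v_1,\dots,v_m$ is any basis. Another receiver knows the $j$-th piece as soon as $v_j$ lies in its subspace, *whatever $z_j$ is*.

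We thus obtain $m$ index coding problems whose graphs do not depend on the operator. To profit from them, we must compress each problem by a factor larger than $m$. By [19, Claim 2.5], linear index codes gain at most a factor of $l+1$ on the graphs we use. Codes in a different characteristic gain any fixed power of $l$, by the construction of Frankl and Wilson [12], used as in [3, 19].

Two more steps are needed. One converts the coded side information above into access to a few input coordinates, at the price of broadcasting a constant fraction of the input. The other turns constant savings into polynomial ones by taking tensor powers.

Several ideas come from elsewhere. We split tensor powers according to the number of factors of each kind, as in the non-rigidity results of Alman and Williams [2] and Alman [1]. Serving different pieces of a request in different groups of receivers is familiar from coded caching [20]. The conversion step reads slices of a product set, in the spirit of optimal-access storage codes [22]. Set systems in two characteristics have also been used in private information retrieval [11], and to beat linear schemes for conditional disclosure of secrets [18].

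### 1.4 Organization

Section 2 develops the construction and proves Theorem 1.1. Section 3 proves Theorem 1.2. Section 4 treats circuits of small degree and derives the two corollaries. Open problems are collected in Section 5.

## 2 Computing linear operators with index codes

An $h\times n$ matrix over $GF(p^e)$ may be viewed as an $eh\times en$ matrix over $GF(p)$. This changes our upper bounds only by constant factors, which can be absorbed by adjusting $c$, $\varepsilon$ and $C$. In all constructions we therefore assume that $\mathbb F=GF(p)$ for a prime $p$.

### 2.1 Proof of Theorem 1.1

The following definition records what we need from the index coding problems of Subsection 1.3.

**Definition 3 (exchange system).** *Let $V$ be a finite-dimensional space over $\mathbb F$. An* exchange system on $V$ with $m$ parts, rate $\rho$ and locality $\lambda$ *consists of a finite non-empty set $T$, subspaces $K_t,U_{t,j}\subset V$ for $t\in T$ and $j\in[m]$, and integer matrices $A_1,\dots,A_m$ indexed by $T\times T$, such that:*

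*(a) $U_{t,1}+\dots+U_{t,m}=V$ for every $t$.*

*(b) All diagonal entries of all the $A_j$ equal one integer $a\ne0$. If $t\neq t'$ and $A_j(t,t')\ne0$, then $U_{t',j}\subset K_t$.*

*(c) There are integer matrices $B,C_1,\dots,C_m$ with $A_j=BC_j$ for all $j$, where $B$ has at most $\rho|T|$ columns and at most $\lambda$ non-zero entries in each row.*

Here $K_t$ is the space known to receiver $t$, and the $j$-th piece of its request lies in $U_{t,j}$. In the terminology of [19], condition (b) says that $A_j$ represents the side information graph of the $j$-th pieces over $\mathbb Q$.

The proof has three ingredients. The first, proved in Subsection 2.2, supplies systems in which both the rate and the known subspaces are small.

**Proposition 2.1.** *Fix an integer $u\ge1$. For every sufficiently large $l$ and every $m>l$, there is an exchange system on $\mathbb F^m$ with $m$ parts, rate $m/l^u$ and locality $ml$, in which $\dim K_t=l$ for all $t$.*

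The second, proved in Subsection 2.3, turns a system into a code. For integers $k\ge b\ge1$ and $\mathbf t=(t_1,\dots,t_k)\in T^k$, put
$$K_{\mathbf t}^{(b)}=\operatorname{span}\big\{v_1\otimes\dots\otimes v_k:\ v_i\in K_{t_i}\text{ for at least } k-b \text{ indices } i\big\}\subset V^{\otimes k}.$$

**Proposition 2.2.** *Fix an exchange system on $V$ with rate $\rho$ and locality $\lambda$, and let $k\ge b\ge1$. Identify the space of linear forms in $x$ with $V^{\otimes k}\otimes Z$, where $Z$ is any finite-dimensional space. Let $f_{\mathbf t}$, $\mathbf t\in T^k$, be arbitrary forms. Then $x$ has an encoding by*
$$O\big(k\,2^k\rho^{\,b}\,|T|^k\big)$$
*symbols of $\mathbb F$ with the following property. A receiver who knows $K^{(b)}_{\mathbf t}\otimes Z$ can recover $f_{\mathbf t}(x)$ by reading $O(k2^k\lambda^b)$ of these symbols. The positions read do not depend on $x$ or on the forms, and the implied constants depend only on the system.*

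The third, proved in Subsection 2.4, realizes coded side information by input coordinates.

**Proposition 2.3.** *Let $m$ be a power of $p$. There are a finite non-empty set $\Omega$, a space $Y$ and a linear surjection $\pi:\mathbb F^\Omega\to\mathbb F^m\otimes Y$ such that:*

1. *$\dim\ker\pi\le\frac23|\Omega|$.*
2. *For every $v\in\mathbb F^m$ there is a set $N(v)\subset\Omega$ with $|N(v)|\le|\Omega|/m$ and $v\otimes Y\subset\pi(\mathbb F^{N(v)})$.*

We now deduce part 2 of Theorem 1.1.

**A system of constant size.** Apply Proposition 2.1 with $u=2$, with $m$ a large power of $p$, and with $l=\lfloor m/20\rfloor$. Fix $m$ so large that the rate satisfies $\rho=m/l^2\le2^{-20}$.

Take $\pi$ from Proposition 2.3, and set $V=\mathbb F^\Omega$ and $R=\ker\pi$. Let $N_t$ be the union of the sets $N(v)$ over a basis of $K_t$. Now replace each $K_t$ by $\pi^{-1}(K_t\otimes Y)$ and each $U_{t,j}$ by $\pi^{-1}(U_{t,j}\otimes Y)$, keeping the matrices. Since $\pi$ is onto, this gives an exchange system on $V$ with the same parameters. It satisfies
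$$K_t\subset R+\mathbb F^{N_t},\qquad \dim R\le\tfrac23|\Omega|,\qquad |N_t|\le\tfrac1{20}|\Omega|.\tag{3}$$

**Tensor powers.** Let $k$ be a positive multiple of $10$, and put $b=k/10$. Let $\widehat R\subset V^{\otimes k}=\mathbb F^{\Omega^k}$ be spanned by the product tensors with at least $0.8k$ factors in $R$. For $\mathbf t\in T^k$, put
$$\widehat N_{\mathbf t}=\big\{\omega\in\Omega^k:\ \omega_i\in N_{t_i}\text{ for at least } 0.1k \text{ indices } i\big\}.$$
We claim that
$$K_{\mathbf t}^{(b)}\subset\widehat R+\mathbb F^{\widehat N_{\mathbf t}}.\tag{4}$$
Indeed, a generator of $K^{(b)}_{\mathbf t}$ has at least $0.9k$ factors $v_i\in K_{t_i}$. By (3), each of them is the sum of a vector in $R$ and a vector supported on $N_{t_i}$. Expand the product accordingly. Every term has at least $0.8k$ factors of the first kind or at least $0.1k$ of the second. In the former case it lies in $\widehat R$, and in the latter it is supported on $\widehat N_{\mathbf t}$.

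Extend a basis of $R$ to a basis of $V$. Then $\widehat R$ is spanned by the products of basis vectors with at least $0.8k$ factors in $R$. Apply (2) to a uniformly random product of basis vectors, and also to a uniformly random point of $\Omega^k$. Since $0.8-\frac23\ge\frac1{20}$ and $0.1-\frac1{20}=\frac1{20}$, we get
$$\dim\widehat R\le e^{-k/200}|\Omega|^k,\qquad |\widehat N_{\mathbf t}|\le e^{-k/200}|\Omega|^k.\tag{5}$$

**The circuit.** Let $\Delta=\max\{|\Omega|,|T|\}$, and let $k$ be the largest multiple of $10$ with $\Delta^k\le n$. Add dummy inputs, fixed to zero, so that the inputs are indexed by $\Omega^k\times[z]$, where $|\Omega|^kz\le2n$. The space of forms is then $V^{\otimes k}\otimes Z$ with $Z=\mathbb F^z$. Add zero rows to $M$ so that its rows, at most $2n$ in number, split into groups indexed by $T^k$.

The broadcast consists of the values of a basis of $\widehat R\otimes Z$, followed by the encoding of Proposition 2.2 for each group of rows. An output with index $\mathbf t$ in its group reads the inputs in $\widehat N_{\mathbf t}\times[z]$, a set which does not depend on $M$. By (4) it knows $K^{(b)}_{\mathbf t}\otimes Z$, so it can compute its value.

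By (5), the degree is at most $2ne^{-k/200}$. Since $2^k\rho^{\,b}\le2^{-k}$, the width is at most
$$2ne^{-k/200}+O\big(nk2^{-k}\big)=O\big(ne^{-k/200}\big).$$
Finally, $k>\ln n/\ln\Delta-10$, so any positive $c<1/(200\ln\Delta)$ works for large $n$.

It remains to prove part 1. We state the count in a form that will also be used in Section 4. Here $\mathbb F$ is any finite field, and $q=|\mathbb F|$.

**Claim 2.4.** *Let $\beta$ divide $n$, and let $M\in\mathbb F^{n\times n}$ be a uniformly random block-diagonal matrix with $\beta\times\beta$ blocks. For an integer $0\le d\le n$, the probability that $M$ has a linear circuit of width at most $n/4$ and degree at most $d$ is at most*
$$\Big(4\tbinom nd\,q^{\,d-\beta/2}\Big)^n .$$

*Proof.* Write $M=L+S$ as in (1), and let $r=\operatorname{rank}L\le n/4$. Choose $r$ rows and $r$ columns in which $L$ has an invertible submatrix. The entries of $L$ lying in one of these rows or one of these columns determine $L$. Hence $M$ is determined by $S$, the two index sets, and at most $2r\beta\le n\beta/2$ of its own entries. There are at most $\big(\binom nd q^d\big)^n4^nq^{n\beta/2}$ such descriptions, and $q^{n\beta}$ matrices in all. ∎

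Take $\beta=n$ and $d=\lfloor n/50\rfloor$. Then $\binom nd\le2^{0.15n}$, so $\binom nd q^d\le q^{n/4}$, and the probability tends to $0$. This completes the proof of Theorem 1.1. ∎

### 2.2 Proof of Proposition 2.1

We first describe a single index coding problem. We then arrange copies of it so that every receiver is served in $m$ independent directions.

Let $\nu=pu+1$, and let $\mathcal X$ be the family of $\nu$-element subsets of $[l+1]$. Regard $\mathbb F^{l+1}$ as a subspace of $\mathbb F^m$. For $X\in\mathcal X$, let $v_X\in\mathbb F^{l+1}$ be its characteristic vector, and put
$$H_X=\Big\{v\in\mathbb F^{l+1}:\ \sum_{i\in X}v_i=0\Big\}.$$
Then $\dim H_X=l$, and $v_{X'}\in H_X$ if and only if $p$ divides $|X\cap X'|$. In particular, $v_X\notin H_X$.

Consider the integer polynomial and the integer matrix
$$g(y)=\prod_{0\le i<\nu,\ p\,\nmid\, i}(y-i),\qquad A(X,X')=g\big(|X\cap X'|\big).$$
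The diagonal entries of $A$ equal $a=g(\nu)\ne0$, and
$$X\ne X'\ \text{ and }\ A(X,X')\ne0\quad\Longrightarrow\quad v_{X'}\in H_X.\tag{6}$$

The set $\{0,\dots,\nu-1\}$ contains $u+1$ multiples of $p$, so $g$ has degree $\kappa=\nu-u-1$. Write $g(y)=\sum_{i\le\kappa}c_i\binom yi$ with integers $c_i$. Then $A=B_0C_0$, where
$$B_0(X,J)=\mathbf 1[J\subset X],\qquad C_0(J,X')=c_{|J|}\,\mathbf 1[J\subset X'],$$
and $J$ ranges over the subsets of $[l+1]$ of size at most $\kappa$. There are $O(l^\kappa)$ such subsets, while $|\mathcal X|=\Theta(l^{\kappa+u+1})$. So for large $l$, the matrix $B_0$ has at most $|\mathcal X|/l^u$ columns and at most $2^\nu\le l$ non-zero entries in each row.

Next, let $K=\operatorname{span}(e_1,\dots,e_l)\subset\mathbb F^m$. Put $w_j=e_j+e_m$ for $j\le l$, and $w_j=e_j$ for $j>l$. The vectors $w_1,\dots,w_m$ form a basis, and none of them lies in $K$. The group $GL_m(\mathbb F)$ acts transitively on pairs consisting of an $l$-dimensional subspace and a vector outside it. Hence, for every $X$ and $j$, we may fix $\gamma_{X,j}\in GL_m(\mathbb F)$ with
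$$\gamma_{X,j}H_X=K,\qquad\gamma_{X,j}v_X=w_j .$$

Let $T=GL_m(\mathbb F)\times\mathcal X$. For $t=(\varphi,X)$, define
$$K_t=\varphi K,\qquad U_{t,j}=\operatorname{span}(\varphi w_j).$$
Then $\dim K_t=l$, and condition (a) holds.

Fix $j$, and partition $T$ according to the value of $\psi=\varphi\gamma_{X,j}$. Each class contains exactly one element $t=(\varphi,X)$ for each $X\in\mathcal X$, and for this element
$$K_t=\psi H_X,\qquad U_{t,j}=\operatorname{span}(\psi v_X).$$
Let $A_j$ be the block-diagonal matrix with a copy of $A$ on each class. Condition (b) follows from (6).

Finally, let $B_j$ be the block-diagonal matrix with a copy of $B_0$ on each class of the $j$-th partition, and put $B=[\,B_1\mid\dots\mid B_m\,]$. Every $A_j$ is the product of $B$ and an integer matrix. The matrix $B$ has at most $m|T|/l^u$ columns and at most $ml$ non-zero entries in each row, which gives (c). ∎

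### 2.3 Proof of Proposition 2.2

For $\mathbf t\in T^k$ and $\mathbf j\in[m]^k$, put $U_{\mathbf t,\mathbf j}=U_{t_1,j_1}\otimes\dots\otimes U_{t_k,j_k}$. By (a), these spaces sum over $\mathbf j$ to $V^{\otimes k}$. We may therefore fix decompositions
$$f_{\mathbf t}=\sum_{\mathbf j\in[m]^k}f_{\mathbf t,\mathbf j},\qquad f_{\mathbf t,\mathbf j}\in U_{\mathbf t,\mathbf j}\otimes Z .$$
Let $y_{\mathbf j}(\mathbf t)\in\{0,\dots,p-1\}$ be the *integer* representing $f_{\mathbf t,\mathbf j}(x)$, and let $y=\sum_{\mathbf j}y_{\mathbf j}$.

By Bertrand's postulate there is a prime $P>\max\{pm^k,|a|\}$ with $\log P=O(k)$. As $0\le y(\mathbf t)<P$, the residue of $y(\mathbf t)$ modulo $P$ determines the integer $y(\mathbf t)$. The residue of that integer modulo $p$ is $f_{\mathbf t}(x)$. So it suffices to recover $y(\mathbf t)$ modulo $P$, and from now on we regard the vectors $y_{\mathbf j}$ and all matrices as being over $GF(P)$.

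Put $\bar A_j=a^{-1}A_j$ and $F_j=I-\bar A_j$. The diagonal of $F_j$ is zero, so (b) gives
$$F_j(t,t')\ne0\quad\Longrightarrow\quad U_{t',j}\subset K_t.\tag{7}$$
For $Q\subset[k]$, let $G_{\mathbf j,Q}$ be the Kronecker product whose $i$-th factor is $\bar A_{j_i}$ if $i\in Q$, and $F_{j_i}$ otherwise. For each $\mathbf j$,
$$\sum_{Q\subset[k]}G_{\mathbf j,Q}=\bigotimes_{i=1}^k\big(\bar A_{j_i}+F_{j_i}\big)=I .$$
Consequently $y=y'+y''$, where
$$y'=\sum_{\mathbf j}\sum_{|Q|\ge b}G_{\mathbf j,Q}\,y_{\mathbf j},\qquad y''=\sum_{\mathbf j}\sum_{|Q|<b}G_{\mathbf j,Q}\,y_{\mathbf j}.$$

**The vector $y'$ has a short encoding.** For $J\subset[k]$ with $|J|=b$, let $B_J$ be the Kronecker product with factor $B$ at the positions in $J$ and the identity elsewhere. Suppose $|Q|\ge b$, and choose $J\subset Q$ of size $b$. By (c), the column space of $G_{\mathbf j,Q}$ is contained in that of $B_J$, for every $\mathbf j$. Hence there are vectors $z_J$, depending on $x$, with
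$$y'=\sum_{|J|=b}B_Jz_J .$$

The encoding of $x$ is one such choice of vectors. There are at most $2^k$ of them, each has at most $\rho^{\,b}|T|^k$ entries, and each entry takes $O(k)$ symbols of $\mathbb F$. A row of $B_J$ has at most $\lambda^b$ non-zero entries. Thus $y'(\mathbf t)$ can be computed from $O(k2^k\lambda^b)$ symbols, in positions which do not depend on $x$ or on the forms.

**The receiver already knows $y''(\mathbf t)$.** This entry is a fixed linear combination of those values $y_{\mathbf j}(\mathbf t')$ for which $G_{\mathbf j,Q}(\mathbf t,\mathbf t')\ne0$ for some $Q$ with $|Q|<b$. For such a value, (7) gives $U_{t_i',j_i}\subset K_{t_i}$ for every $i\notin Q$. It follows that
$$f_{\mathbf t',\mathbf j}\in U_{\mathbf t',\mathbf j}\otimes Z\subset K^{(b)}_{\mathbf t}\otimes Z .$$
The receiver knows the value of this form, and hence the integer $y_{\mathbf j}(\mathbf t')$. It can therefore compute $y''(\mathbf t)$, and with it $y(\mathbf t)$. ∎

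**Remark 2.5:** The change of characteristic is the only non-linear step. If $p$ did not divide $a$, the argument could be run modulo $p$, and the resulting linear circuits would contradict part 1 of Theorem 1.1. In our systems, $a=g(\nu)$ has the factor $\nu-1=pu$.

### 2.4 Proof of Proposition 2.3

Let $W$ be the space with a basis vector $[v]$ for each $v\in\mathbb F^m$. Let $\sigma:W\to\mathbb F^m$ be the linear map with $\sigma[v]=v$. Its kernel $W_0$ has dimension $p^m-m$. Fix a linear map $\theta:W\to W_0$ which is the identity on $W_0$.

Put $r=p^m/m$, an integer which is at least $2$. Let $\Omega=(\mathbb F^m)^r$, so that $\mathbb F^\Omega=W^{\otimes r}$. For $i\in[r]$, define
$$\pi_i:W^{\otimes r}\to\mathbb F^m\otimes W_0^{\otimes(r-1)}$$
by applying $\sigma$ to the $i$-th factor and $\theta$ to all the others, and moving the $i$-th factor to the front. Let $Y$ be the direct sum of $r$ copies of $W_0^{\otimes(r-1)}$, and let $\pi=(\pi_1,\dots,\pi_r)$.

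For $v\in\mathbb F^m$, put
$$N(v)=\{\omega\in\Omega:\ \omega_i=v\text{ for some } i\}.$$
Then $|N(v)|\le r|\Omega|/p^m=|\Omega|/m$.

Fix $i$, and consider a tensor
$$w_1\otimes\dots\otimes w_{i-1}\otimes[v]\otimes w_{i+1}\otimes\dots\otimes w_r,\qquad w_{i'}\in W_0 .$$
It is supported on $N(v)$. Every $\pi_{i'}$ with $i'\ne i$ maps it to zero, since $\sigma w_{i'}=0$. The map $\pi_i$ sends it to $v\otimes\bigotimes_{i'\ne i}w_{i'}$. As $i$ and the $w_{i'}$ vary, the images span $v\otimes Y$. This proves part 2, and shows that $\pi$ is onto.

Finally, since $mr=p^m$,
$$\frac{\dim(\mathbb F^m\otimes Y)}{|\Omega|}=\frac{mr\,(p^m-m)^{r-1}}{p^{mr}}=\Big(1-\frac1r\Big)^{r-1}\ge\frac1e>\frac13 ,$$
which proves part 1. ∎

## 3 Outperforming linear data structures

A data structure can store coded side information directly, so Proposition 2.3 is not needed here. This lets us take $l$ to be a small power of $m$.

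### 3.1 Proof of Theorem 1.2

We may assume $\varepsilon<1$. Fix an integer $r>3/\varepsilon$. Apply Proposition 2.1 with $u=r(3r+1)$, a sufficiently large constant $l\ge3$, and $m=l^r$. The resulting system on $V=\mathbb F^m$ has rate $\rho=m^{-3r}$ and locality $\lambda=ml$.

Let $k$ be the least multiple of $r$ with $m^k\ge n$, and put $b=k/r$. Then
$$n\le m^k=O(n),\qquad k=O(\log n),\qquad m^b=l^k,\qquad\rho^{\,b}=m^{-3k}.$$
Both $p^{mk}$ and $|T|^k$ are bounded by a fixed power of $n$. Choose $C$ so that both are at most $n^{C-2}$ for large $n$.

Pad $x$ with zeros to length $m^k$, so that the space of forms is $V^{\otimes k}$. Add zero rows to $M$ so that its rows, at most $2h$ in number, split into groups indexed by $T^k$. We store:

- the value of $v_1\otimes\dots\otimes v_k$ at $x$, for every $(v_1,\dots,v_k)\in V^k$;
- the encoding of Proposition 2.2, with $Z=\mathbb F$, for each group of rows.

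For large $n$, the space is at most
$$p^{mk}+O\big(hk2^km^{-3k}\big)=O\big(h\log n/n^2\big)\le h/n .$$

Consider a query with index $\mathbf t$ in its group. To span $K^{(b)}_{\mathbf t}$, choose $b$ positions, place standard basis vectors of $V$ there, and place basis vectors of $K_{t_i}$ in the other positions. The number of product tensors obtained is at most
$$\binom kb m^bl^{k-b}\le(2l^2)^k .$$
All their values are stored, so the query learns $K_{\mathbf t}^{(b)}$ with this many probes. It then reads $O(k2^k(ml)^b)=O(k(2l^2)^k)$ further symbols and decodes. As $l\ge3$, the query time for large $n$ is at most
$$l^{3k}=(m^k)^{3/r}=O(n^{3/r})\le n^\varepsilon .$$
None of the positions depends on $M$. This proves part 2.

For part 1, let $q=|\mathbb F|$. In a linear data structure with query time $d$, each row of $M$ is a combination of at most $d$ stored forms. With space at most $h/2$, at most $q^{hn/2}(hq)^{dh}$ matrices arise in this way. If $d\le n/(4\log_q(hq))$, they form at most a $q^{-hn/4}$ fraction of all matrices. ∎

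## 4 The model revisited

### 4.1 Circuits of small degree

Valiant [23] showed that a bounded fan-in circuit of linear size and logarithmic depth yields a common bits circuit of width $O(n/\log\log n)$ and degree $n^\delta$, for any fixed $\delta>0$. One might hope that linearization holds at least for degrees this small. Taking $\beta$ to be about $n^\delta$ in the next proposition shows that a polynomial factor is lost there too.

**Proposition 4.1.** *Let $c$ be as in Theorem 1.1, let $\beta$ be sufficiently large, and let $n$ be a multiple of $\beta$. There is a matrix $M\in\mathbb F^{n\times n}$ with a circuit of width at most $n/\beta^{c}$ and degree at most $\beta^{1-c}$, such that every linear circuit for $M$ of width at most $n/4$ has degree greater than $\beta/(8\log_2n)$.*

*Proof.* Take a random block-diagonal matrix with $\beta\times\beta$ blocks. The upper bound follows by applying Theorem 1.1 to each block. For $d=\lfloor\beta/(8\log_2n)\rfloor$ we have $\binom nd q^d\le q^{2d\log_2n}\le q^{\beta/4}$. The probability in Claim 2.4 is then at most $(4q^{-\beta/4})^n<1$. ∎

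### 4.2 Counting wires

*Proof of Corollary 1.3.* Take the circuit of Theorem 1.1 over $GF(2)$, and use one middle gate for each broadcast bit. Connect each middle gate to all inputs and all outputs, and connect output $i$ to the inputs in $S_i$. The number of wires is at most $2wn+dn\le3n^{2-c}$. ∎

### 4.3 Requests that arrive late

The sets $S_i$ in Theorem 1.1 do not depend on $M$. In the language of index coding, each receiver can be given $n^{1-c}$ bits of side information *before* the requests are known. Any later list of requests, with repetitions allowed, can then be served by a broadcast of $n^{1-c}$ bits.

*Proof of Corollary 1.4.* Let $M_f$ be the binary matrix with $(M_fx)_i=x_{f(i)}$. The first player, who sees $f$ and $x$, sends the broadcast for $M_f$. The second, who sees $i$ and $x$, sends $x|_{S_i}$, which requires no knowledge of $f$. The third, who sees $i$ and $f$, applies the decoder $D_i$ for $M_f$. ∎

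## 5 Concluding remarks and open problems

- Over a fixed finite field, non-linear processing gives a polynomial saving for almost every linear operator in the common bits model, and in the data structure model with sufficiently many queries. The source of the saving is the same as in the index codes of [19].

- We made no attempt to optimize the constants. The exponent $c$ is limited mainly by the size of $\Omega$, which is doubly exponential in $m$. It would be interesting to find the true exponent, especially for pointer jumping, where it now lies between $1/2$ and $1-c$.

- Does every $n\times n$ matrix have a circuit of width $o(n)$ and degree $n^\varepsilon$, for every $\varepsilon>0$? Our results do not decide this. In particular, they leave open a weak form of linearization in which the width grows by a constant factor and the degree grows from $d$ to $d^{O(1)}$. That form would suffice for Valiant's approach to circuit lower bounds.

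- The space in Theorem 1.2 is polynomially smaller than the number of queries, but much larger than $n$. Is query time $n^\varepsilon$ possible for every operator when, say, $h=n^2$ and the space is $O(n)$?

- Our construction chooses the side information, so it does not apply when that information is random. Lubetzky and Stav [19] asked for the optimal length of an index code for the random graph $\mathcal G(n,\frac12)$. The linear optimum is $\Theta(n/\log n)$ with high probability [13]. Whether non-linear codes do better remains open.

## References

[1] J. Alman, Kronecker products, low-depth circuits, and matrix rigidity, *Proc. STOC* (2021).

[2] J. Alman and R. Williams, Probabilistic rank and matrix rigidity, *Proc. STOC* (2017).

[3] N. Alon, The Shannon capacity of a union, *Combinatorica* 18 (1998).

[4] L. Babai, T. P. Hayes and P. G. Kimmel, The cost of the missing bit: communication complexity with help, *Combinatorica* 21 (2001).

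[5] Z. Bar-Yossef, Y. Birk, T. S. Jayram and T. Kol, Index coding with side information, *Proc. FOCS* (2006).

[6] Y. Birk and T. Kol, Coding on demand by an informed source (ISCOD) for efficient broadcast of different supplemental data to caching clients, *IEEE Trans. Inform. Theory* 52 (2006).

[7] J. Brody and A. Chakrabarti, Sublinear communication protocols for multi-party pointer jumping and a related lower bound, *Proc. STACS* (2008).

[8] J. Brody and M. Sanchez, Dependent random graphs and multi-party pointer jumping, *Proc. APPROX/RANDOM* (2015).

[9] A. Drucker, Limitations of lower-bound methods for the wire complexity of Boolean operators with arbitrary gates, *Proc. CCC* (2012).

[10] Z. Dvir, A. Golovnev and O. Weinstein, Static data structure lower bounds imply rigidity, *Proc. STOC* (2019).

[11] Z. Dvir and S. Gopi, 2-server PIR with subpolynomial communication, *J. ACM* 63 (2016).

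[12] P. Frankl and R. M. Wilson, Intersection theorems with geometric consequences, *Combinatorica* 1 (1981).

[13] A. Golovnev, O. Regev and O. Weinstein, The minrank of random graphs, *IEEE Trans. Inform. Theory* 64 (2018).

[14] S. Jukna and G. Schnitger, Min-rank conjecture for log-depth circuits, *J. Comput. System Sci.* 77 (2011).

[15] S. Jukna and G. Schnitger, Circuits with arbitrary gates for random operators, preprint (2010).

[16] K. S. Kedlaya and C. Umans, Fast polynomial factorization and modular composition, *SIAM J. Comput.* 40 (2011).

[17] Y. K. Ko, Lower bounds for linear operators, preprint (2025).

[18] T. Liu, V. Vaikuntanathan and H. Wee, Conditional disclosure of secrets via non-linear reconstruction, *Proc. CRYPTO* (2017).

[19] E. Lubetzky and U. Stav, Non-linear index coding outperforming the linear optimum, *IEEE Trans. Inform. Theory* 55 (2009); arXiv:0806.1919.

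[20] M. A. Maddah-Ali and U. Niesen, Fundamental limits of caching, *IEEE Trans. Inform. Theory* 60 (2014).

[21] P. Pudlák, V. Rödl and J. Sgall, Boolean circuits, tensor ranks, and communication complexity, *SIAM J. Comput.* 26 (1997).

[22] I. Tamo, Z. Wang and J. Bruck, Zigzag codes: MDS array codes with optimal rebuilding, *IEEE Trans. Inform. Theory* 59 (2013).

[23] L. G. Valiant, Graph-theoretic arguments in low-level complexity, *Proc. MFCS* (1977).
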